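# Class Labels Make Wild-Data Training of Well-Specified Linear Energy Detectors Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

An out-of-distribution (OOD) detector can be trained from labeled in-distribution (ID) data and an unlabeled "wild" mixture of ID and OOD inputs. Katz-Samuels et al. (2022) cast this task as a nonconvex constrained program and conjectured that its classification constraint helps detection. We prove a computational form of their conjecture for a linear $K$-class head on fixed features. We assume that the head is well specified: its softmax generates the ID labels, and its energy is an optimal OOD score. Our algorithm runs in polynomial time and returns one head that nearly matches the Bayes classifier and, up to an energy margin of $\gamma$ nats, the Bayes detector. The time is polynomial in $1/\gamma$, and the margin can be removed for Lipschitz links. The feature distribution, the weight norm and the ID–OOD overlap are unrestricted. Without class labels, assuming local pseudorandom generators, no polynomial-time algorithm noticeably beats chance on all such instances once $K$ is unbounded, even with clean outliers.

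## 1 Introduction

A deployed classifier receives a stream of unlabeled inputs, some of which belong to none of its classes. The WOODS framework of Katz-Samuels et al. (2022) turns this stream into training data. It rejects as many wild inputs as possible, subject to rejecting few ID inputs and keeping the classifier accurate. A single set of logits serves both tasks: their softmax classifies, and their energy (Liu et al., 2020) detects.

That work leaves two questions open. First, its guarantee concerns a global minimizer of a nonconvex program, and its augmented Lagrangian method is not shown to find one. The difficulty is already present when only the last layer is trained, since the rejected region is then a smoothed intersection of $K$ halfspaces. Second, the authors conjecture that the classification requirement regularizes detection, but their analysis draws no benefit from it.

> For a well-specified linear head, these questions have a common answer. With class labels, the training problem can be solved in polynomial time, up to a small energy margin. Without them, it is cryptographically hard.

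The reason is that a label is a sample from the softmax, and the softmax determines the gradient of the energy at the unknown optimal weights. The labels therefore supply a tangent approximation to the energy that is linear in the weights. This approximation may be poor on OOD inputs, where no labels are seen. By concavity, however, it can only overestimate the energy there, which does not hurt detection.

Our contributions are as follows.

- For well-specified linear heads, we give a distribution-free polynomial-time algorithm that competes with the Bayes classifier and with the Bayes detector at energy margin $\gamma$ (Theorem 3.1). Its output is an ordinary linear head, and the same head works at every ID error level.
- Assuming local pseudorandom generators, we show that the same problem is intractable without labels, although polynomially many samples still suffice (Theorem 4.1(a)).
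- Under the same assumption, we show that the time cannot be polynomial in $\log(1/\gamma)$, that optimality of the energy at one level is not enough, and that a hidden layer cannot be trained as well (Theorem 4.1(b)–(d)).

## 2 Problem Setup

**Labeled In-distribution Data.** Inputs are feature vectors $x\in\mathcal X=\mathbb Q^d$, such as the outputs of a frozen network. A constant coordinate can supply biases. ID examples $(x,y)$ have $y\in\{1,\dots,K\}$ and marginal $P_{\rm in}$. A head $W\in\mathbb R^{K\times d}$ with rows $w_k$ has energy and softmax

$$E_W(x)=-\ln\sum_k e^{w_k\cdot x},\qquad p_W(x)_k=e^{w_k\cdot x+E_W(x)}.$$

**Out-of-distribution Detection.** A detector $g:\mathcal X\to[0,1]$ gives the probability of declaring an input OOD. We write $P(g)$ for its mean under $P$. Its *ID error* is $P_{\rm in}(g)$. Its *false positive rate* is $\mathrm{FPR}(g)=1-P_{\rm out}(g)$, the fraction of OOD inputs that it accepts. A *threshold test* on a score $S$ is a detector $h(S)$, where $h(s)=\mathbf 1\{s>t\}+c\,\mathbf 1\{s=t\}$ and $c\in[0,1]$.

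**Unlabeled in-the-wild Data.** The learner also draws unlabeled samples from
$$P_{\rm wild}=(1-\pi)P_{\rm in}+\pi P_{\rm out}.$$
It knows only a lower bound $0<\pi_0\le\pi$. We consider the stationary setting, in which test outliers come from $P_{\rm out}$.

**Assumption 2.1 (well-specified head).** There is a head $W^*$, with energy $E^*$ and softmax $p^*$, such that:

- **(A1)** Given an ID input $x$, its label has law $p^*(x)$.
- **(A2)** For some nondecreasing *link* $u:\mathbb R\to[0,1]$,
$$\frac{P_{\rm out}(x)}{P_{\rm in}(x)+P_{\rm out}(x)}=u(E^*(x))$$
wherever the denominator is positive.

Neither $W^*$ nor $u$ is known, and $u$ may be discontinuous. Condition (A2) says that the energy ranks inputs consistently with the likelihood ratio. It holds, for instance, when an energy threshold separates ID from OOD. Both conditions hold when the $K$ classes and the OOD class follow a $(K+1)$-class logistic model with any marginal. In that case $u$ is a shifted sigmoid and is $1/4$-Lipschitz.

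Labels alone do not determine the detector. Adding one vector to every row of $W^*$ preserves $p^*$ and changes $E^*$ by an arbitrary linear function.

**Goal.** We seek a single head with small FPR, ID error near a target $\alpha$, and classification error near the Bayes error.

## 3 Method: Linearizing the Energy with Class Labels

We state the guarantee in Section 3.1 and give the algorithm in Section 3.2. Proofs are in the appendices.

### 3.1 Learning Objective

The target program of Katz-Samuels et al., restricted to a linear head and a threshold test $g$ on its energy, is

$$\min_{W,g}\ \mathrm{FPR}(g)\quad\text{s.t.}\quad P_{\rm in}(g)\le\alpha,\qquad \Pr\big[\arg\max_k w_k\cdot x\ne y\big]\le\tau. \tag{1}$$

For $\gamma\ge0$, define

$$\mathrm{opt}_\gamma(\alpha)=\inf\big\{\mathrm{FPR}(h(E^*-\gamma)) : h(E^*)\text{ is a threshold test with ID error}\le\alpha\big\}.$$

By (A2) and the Neyman–Pearson lemma, $\mathrm{opt}_0(\alpha)$ is the least FPR of *any* detector with ID error at most $\alpha\in(0,1)$. If $t_\alpha$ is the threshold of an optimal test, then

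$$\mathrm{opt}_\gamma(\alpha)\le \mathrm{opt}_0(\alpha)+P_{\rm out}(t_\alpha\le E^*\le t_\alpha+\gamma).$$

Thus the benchmark concedes only outliers whose energy is within $\gamma$ nats of the threshold. The margin is not normalized by $\|W^*\|$.

**Theorem 3.1.** *Suppose Assumption 2.1 holds. Let $\varepsilon,\gamma,\delta\in(0,1)$ and $\alpha\in(0,1-\varepsilon]$. Algorithm 1 uses*
$$\mathrm{poly}(d,K,1/\pi_0,1/\varepsilon,1/\gamma,1/\delta)$$
*labeled ID samples and wild samples. It runs in time polynomial in these parameters and the bit length of its input. It returns a head $\widehat W$ that does not depend on $\alpha$, and a threshold test $\widehat g$ on the energy $E_{\widehat W}$, evaluated in finite precision. With probability at least $1-\delta$:*

1. $\mathrm{FPR}(\widehat g)\le \mathrm{opt}_\gamma(\alpha)+\varepsilon$.
2. $P_{\rm in}(\widehat g)\le\alpha+\varepsilon$.
3. $\mathbb E_{P_{\rm in}}\|p_{\widehat W}(x)-p^*(x)\|_1\le\varepsilon$. *In particular, the classification error is within $\varepsilon$ of the Bayes error.*

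*If $u$ is $L$-Lipschitz and $\gamma\le\varepsilon^2/(16L)$, then claim 1 holds with $\mathrm{opt}_0(\alpha)$ in place of $\mathrm{opt}_\gamma(\alpha)$.*

For a Lipschitz link, the theorem therefore solves (1) globally to accuracy $\varepsilon$ whenever (1) is feasible. The polynomial has large degree, and we have not tried to reduce it.

### 3.2 Solving the Constrained Optimization

**The Tangent Energy.** For every probability vector $q$ with entropy $H(q)$, expanding the KL divergence gives the Gibbs identity

$$-\langle q,Wx\rangle-H(q)=E_W(x)+\mathrm{KL}(q\,\|\,p_W(x)).$$

We first use the labels to learn a map $q(x)$ that is close to $p^*(x)$ on most ID inputs. Given a precision $\zeta$, let $\widetilde H(x)$ be a rational number in $[H(q(x))-\zeta,\,H(q(x))]$. Define

$$\widetilde E_W(x)=-\langle q(x),Wx\rangle-\widetilde H(x).$$

This is a linear function of $\phi(x)=(q(x)\otimes x,\widetilde H(x))\in\mathbb Q^{Kd+1}$. For every $W$ and every $x$,

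$$0\le\widetilde E_W(x)-E_W(x)-\mathrm{KL}(q(x)\,\|\,p_W(x))\le\zeta. \tag{2}$$

**Separating Wild from ID.** Draw a fair bit $b$. Draw $x$ from $P_{\rm wild}$ if $b=1$ and from $P_{\rm in}$ otherwise. The marginal of $x$ is $D=(P_{\rm in}+P_{\rm wild})/2$, and

$$f(x):=\Pr[b=1\mid x]=U(E^*(x)),\qquad U=\frac{(1-\pi)(1-u)+\pi u}{(2-\pi)(1-u)+\pi u}.$$

The function $U$ is nondecreasing. Replacing $E^*$ by its tangent gives a monotone single-index model with a perturbed index. Since $U$ may jump, a small perturbation of the index can change $f$ substantially. The next proposition allows for this.

**Proposition 3.2.** *For $n\ge1$ and $\varepsilon\in(0,1)$, let $\beta(n,\varepsilon)=(\varepsilon/9)^8/(2^{22}n^3)$. Let $(x,b)$ have any law on $\mathcal X\times\{0,1\}$, let $f(x)=\mathbb E[b\mid x]$, and let $\phi:\mathcal X\to\mathbb Q^n$ be given. For a vector $w$ and a nondecreasing $U:\mathbb R\to[0,1]$, put*
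$$z(x)=w\cdot\phi(x),\qquad I_r(x)=[U(z(x)-r),\,U(z(x)+r)].$$
*Suppose that $\mathbb E\,\mathrm{dist}(f(x),I_{\beta\gamma}(x))\le\beta$ for some unknown $w$, $U$ and $\gamma>0$. From $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ samples one can compute in polynomial time a predictor $\widehat f$ such that, with probability at least $1-\delta$:*

- *(i)* $\mathbb E\,\mathrm{dist}(\widehat f(x),I_\gamma(x))\le\varepsilon$.
- *(ii) For independent $x,x'$ and every $a\ge0$,*
$$\mathbb E\Big[(f(x')-f(x))_+\,\mathbf 1\{z(x')-z(x)\ge\gamma,\ \widehat f(x')-\widehat f(x)\le a\}\Big]\le a+\varepsilon.$$

**Returning to a Linear Head.** The predictor $\widehat f$ is a branching program, and we convert it into a head by linear programming.

Given $\gamma_1\in(0,1)$, choose a nonnegative, nondecreasing, convex, piecewise linear $\psi\le\exp$ with $\psi\ge\exp-\gamma_1/K$ on $(-\infty,1]$. It suffices to take the maximum of $0$ and $\mathrm{poly}(K/\gamma_1)$ tangent lines with rational slopes and intercepts rounded down to rationals. Define

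$$\overline E_W(x)=\max\Big\{t:\sum_k\psi(w_k\cdot x+t)\le1\Big\},\qquad G_W(x,x')=\overline E_W(x')-\widetilde E_W(x).$$

The value $t=E_W(x)$ is feasible in this maximum. For any feasible $t$, every argument of $\psi$ is at most $1$, so $e^{t-E_W(x)}\le1+\gamma_1$. Hence

$$E_W\le\overline E_W\le E_W+\gamma_1. \tag{3}$$

The function $G_W$ is concave in $W$. A lower bound on it can be written with polynomially many linear inequalities and auxiliary variables.

**Algorithm 1.** Set the parameters in the following order:

- $\varepsilon_1=\pi_0\varepsilon^2/64$.
- $N=\mathrm{poly}(d,K,1/\varepsilon_1,\log(1/\delta))$, with $N\ge1/\varepsilon_1$, as specified in Appendix A.
- $\gamma_1=\gamma/(8N)$ and $\varepsilon_2=\varepsilon_1\delta/(40N)$.
- $\zeta=\beta(Kd+1,\varepsilon_2)\,\gamma_1/2$.

Each step that draws data uses fresh samples.

1. From labeled data, learn $q$ with $P_{\rm in}\big(\mathrm{KL}(q\|p^*)>\zeta\big)\le\zeta$ (Lemma A.1).
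2. Apply Proposition 3.2 to $(\phi(x),b)$ with accuracy $\varepsilon_2$, obtaining $\widehat f$.
3. Draw $N$ pairs $(x_i,x_i')\sim P_{\rm in}\times D$. Call a pair *marked* if $\widehat f(x')-\widehat f(x)\ge2\varepsilon_1$. Let
$$\mathcal F=\{W:\ G_W(x_i,x_i)\ge-5\gamma_1\text{ for all }i,\ \ G_W(x_i,x_i')\ge-5\gamma_1\text{ for all marked }i\}.$$
4. For each $i$, let $W_i$ maximize $\min\{G_W(x_i,x_i'),\gamma\}$ over $\mathcal F$. Set $\widehat W=\frac1N\sum_iW_i$. If $\mathcal F$ is empty, set $\widehat W=0$.
5. Let $S$ be $E_{\widehat W}$ computed to within $\gamma_1/3$. Return a threshold test on $S$ whose empirical ID error is $\alpha+3\varepsilon/4$.

The constraints on the diagonal pairs $(x_i,x_i)$ enforce the classification requirement.

## 4 Hardness of Training without Labels

We use Assumption 2.1 of Daniely and Vardi (2021), the existence of *local pseudorandom generators with polynomial stretch*. It says that for each constant $s>1$ there is a constant-arity predicate with the following property. Goldreich's generator on a random hypergraph maps $k$ bits to $k^s$ bits that no polynomial-time algorithm distinguishes from uniform with advantage above $1/3$.

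**Theorem 4.1.** *Under this assumption, claims 1 and 2 of Theorem 3.1 cannot both be achieved in polynomial time after any one of the changes below. This holds even when $\pi=1$ and the output may be any efficiently computable detector.*

- *(a) The ID labels are withheld. Moreover, for any $K=K(d)\to\infty$ with $K\le d$ and any constant $c$, no polynomial-time algorithm guarantees $P_{\rm in}(g)+\mathrm{FPR}(g)\le1-d^{-c}$. This is so even if $u$ is $1/2$-Lipschitz and the ID and OOD energies are $2$ nats apart.*
- *(b) The running time must be polynomial in $\log(1/\gamma)$ instead of $1/\gamma$.*
- *(c) Condition (A2) is weakened to Bayes optimality of a threshold test on $E^*$ at one level $\alpha_0$, where $\alpha_0\le\alpha\le\alpha_0+\varepsilon$.*
- *(d) The true logits are computed by an unknown ReLU network with one hidden layer of width at most $d$.*

The obstacle in (a) is purely computational. Energy thresholds have VC dimension $\mathrm{poly}(d,K)$, by fact (F2) in Appendix A. Following Blanchard et al. (2010), one can maximize the empirical wild rejection rate among the energy threshold tests with empirical ID error exactly $\alpha+\varepsilon/2$. Uniform convergence to within a small multiple of $\pi_0\varepsilon$ then gives claims 1 and 2 from polynomially many unlabeled samples.

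## 5 Related Work

**OOD Detection with Wild Data.** Blanchard et al. (2010) showed that a contaminated sample can replace clean outliers in Neyman–Pearson classification. Katz-Samuels et al. (2022) added the classification constraint and treated the sigmoid loss. Du et al. (2024a) bound the error of a filtering method under a gradient discrepancy condition. These guarantees concern empirical risk minimizers and do not bound the time needed to find them.

Du et al. (2024b) study how ID labels improve the separability of learned representations. In our setting the representation is fixed and the labels change the computational complexity. They act as privileged information in the sense of Vapnik and Vashist (2009).

**Noise-Tolerant Learning.** When all $K+1$ classes are linearly separable, tractability can be approached with known tools. Denis (1998) simulates statistical queries from positive and unlabeled data, and Blum et al. (1998) give a noise-tolerant halfspace learner. Those results do not cover an unknown link or the log-sum-exp energy.

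Dai et al. (2021) observe that label corruption preserves a monotone single-index structure. Efficient learners for that model typically assume Lipschitz links and bounded norms (Kalai, 2004; Kalai and Sastry, 2009; Kakade et al., 2011; Hu et al., 2024), or Gaussian inputs (Wang et al., 2025). Proposition 3.2 is the variant we need, so we prove it in full. We know of no earlier distribution-free polynomial-time guarantee for training a $K$-logit energy from overlapping wild data.

**Borrowed Techniques.** The Gibbs bound is the one that underlies EM (Neal and Hinton, 1998). Lemma A.1 uses pairwise coupling (Wu et al., 2004). Splitting and merging cells follows Mansour and McAllester (2002) and Kalai (2004). Lemma B.1 is a regularized version of the scatter iteration of Kent and Tyler (1991), and it plays the role that the Forster transform plays in Diakonikolas et al. (2021).

## 6 Conclusion

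For a well-specified linear head, class labels make wild-data training solvable in polynomial time up to a small energy margin. Without them it is hard, assuming local pseudorandom generators. This gives a precise sense in which classification helps OOD detection. Our results do not show that the augmented Lagrangian method converges, and they do not settle the statistical version of the conjecture for deep networks. Finding a practical algorithm with the same guarantee remains open.

## A Proof of Theorem 3.1

We use three standard facts.

- **(F1)** Rational linear programs are solvable in polynomial time. A feasible system has a solution whose bit length is polynomial in the number of variables and the length of its longest inequality (Schrijver, 1986).
- **(F2)** Suppose a family of sets has $k$ real parameters, and membership is decided by $t$ arithmetic operations, comparisons and exponentiations. Then its VC dimension $V$ is $\mathrm{poly}(k,t)$ (Karpinski and Macintyre, 1997; Anthony and Bartlett, 1999, Chapter 8). Given $O((V\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ samples, with probability $1-\delta$ every member that contains no sample point has probability at most $\varepsilon$.
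- **(F3)** Suppose a family of $[-1,1]$-valued functions has at most $\Pi$ restrictions to any $m$ points. With probability $1-\delta$, all its empirical means on $m$ samples are within $O(\sqrt{\log(2\Pi/\delta)/m})$ of their expectations. The same holds for functions of pairs averaged over all sample pairs, by Hoeffding's representation of U-statistics (Clémençon et al., 2008).

**Lemma A.1.** *Under (A1), from $\mathrm{poly}(d,K,1/\zeta,\log(1/\delta))$ labeled samples one can compute in polynomial time a map $q$ to rational probability vectors such that, with probability $1-\delta$,*
$$P_{\rm in}\big(\mathrm{KL}(q(x)\|p^*(x))>\zeta\big)\le\zeta.$$

*Proof.* The case $K=1$ is trivial. Write $p=p^*(x)$, $\xi=\zeta/(4K)$ and $\eta=\zeta\xi^2/(2K^2)$.

Fix $j<k$. Given $x$ and the event $y\in\{j,k\}$, the probability that $y=j$ is
$$s_{jk}(x)=\frac{p_j}{p_j+p_k}=\mathrm{sigmoid}((w_j^*-w_k^*)\cdot x).$$
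Apply Proposition 3.2(i) to this conditional law, with $\phi(x)=x$ and $\varepsilon=\gamma=\eta/2$. Since the sigmoid is $1/4$-Lipschitz, we obtain $\widehat s_{jk}$ with

$$\mathbb E_{P_{\rm in}}\big[(p_j+p_k)\,|\widehat s_{jk}-s_{jk}|\big]\le\eta. \tag{4}$$

A polynomial sample supplies enough examples for every pair with $\Pr[y\in\{j,k\}]\ge\eta$. For any other pair, (4) holds for every $[0,1]$-valued estimate. By a union bound, (4) holds for all pairs with probability $1-\delta$.

For a probability vector $v$, put
$$r_{jk}(v)=v_j-\widehat s_{jk}(x)(v_j+v_k),\qquad r(v)=\sum_{j<k}|r_{jk}(v)|.$$
Let $v=v(x)$ minimize $r$, which is a linear program. We have

$$p_jv_k-p_kv_j=r_{jk}(p)(v_j+v_k)-r_{jk}(v)(p_j+p_k),\qquad p_j-v_j=\sum_k(p_jv_k-p_kv_j).$$

Hence $\|p-v\|_1\le2(r(p)+r(v))\le4r(p)$. By (4), its mean is at most $2K^2\eta$. Markov's inequality gives $\|p-v\|_1\le\xi^2$ outside a set of $P_{\rm in}$-mass at most $\zeta$.

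Obtain $q$ by setting the coordinates of $v$ below $\xi$ to zero and renormalizing. If $\|p-v\|_1\le\xi^2$, every retained coordinate satisfies $p_k\ge(1-\xi)v_k$ and $q_k\le v_k/(1-K\xi)$. Therefore
$$\mathrm{KL}(q\|p)\le-\ln(1-\xi)-\ln(1-K\xi)\le4K\xi=\zeta.\qquad∎$$

The next lemma converts ranking accuracy into detection accuracy. With $\mu=(P_{\rm in}+P_{\rm out})/2$, define

$$\begin{aligned}\nu(x,x')&=P_{\rm in}(x)P_{\rm out}(x')-P_{\rm out}(x)P_{\rm in}(x')\\&=4\mu(x)\mu(x')\,[u(E^*(x'))-u(E^*(x))]\\&=\tfrac4\pi D(x)D(x')\,[f(x')-f(x)].\end{aligned} \tag{5}$$

For a score $S$ and $\gamma\ge0$, let $R_\gamma(S)$ be the sum of $\nu(x,x')$ over the pairs with $E^*(x')-E^*(x)\ge\gamma$ and $S(x')\le S(x)$. Every term is nonnegative.

**Lemma A.2.** *Let $h(E^*)$ be a threshold test. Let $g$ be a threshold test on $S$ with $P_{\rm in}(g)\ge P_{\rm in}(h(E^*))+s$, where $s>0$. Then*
$$\mathrm{FPR}(g)\le\mathrm{FPR}(h(E^*-\gamma))+R_\gamma(S)/s.$$

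*Proof.* Put $A=h(E^*-\gamma)$ and $A^+=h(E^*)$, so that $A\le A^+$. Let $m_1=A(1-g)$ and $m_2=g(1-A^+)$.

If $m_2(x)m_1(x')>0$, then $E^*(x')-E^*(x)\ge\gamma$ and $S(x')\le S(x)$. Summing $\nu(x,x')m_2(x)m_1(x')$ therefore gives

$$P_{\rm in}(m_2)P_{\rm out}(m_1)-P_{\rm out}(m_2)P_{\rm in}(m_1)\le R_\gamma(S).$$

Pointwise, $m_2-m_1\ge g-A^+$, so $P_{\rm in}(m_2)\ge P_{\rm in}(m_1)+s$. It follows that $P_{\rm out}(m_1)-P_{\rm out}(m_2)\le R_\gamma(S)/s$. Finally, $A-g\le m_1-m_2$ pointwise. ∎

*Proof of Theorem 3.1.* Five events below each fail with probability at most $\delta/5$. Note that $2\zeta\le\gamma_1$ and $\zeta\le\varepsilon_2\le\varepsilon_1$.

**Step 1: the tangent is accurate where it needs to be.** The first event is that Lemma A.1 succeeds. Call $x$ *good* if $\mathrm{KL}(q(x)\|p^*(x))\le\zeta$, and *bad* otherwise. Put $z=\widetilde E_{W^*}$, which is linear in $\phi$.

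By (2), $z\ge E^*$ everywhere, and $z\le E^*+2\zeta$ at good points. Bad points may carry most of $P_{\rm out}$. However, $(1-f)D=P_{\rm in}/2$, so

$$\mathbb E_D[(1-f)\mathbf 1_{\rm bad}]\le\zeta/2. \tag{6}$$

At a good point, $f=U(E^*)$ lies in $I_{2\zeta}$. At a bad point, $f$ is at most the upper end of $I_{2\zeta}$, so its distance to the interval is at most $1-f$. By (6) and the choice of $\zeta$, Proposition 3.2 applies with accuracy $\varepsilon_2$ and margin $\gamma_1$. The second event is that its conclusions hold.

Let $J(x)=[U(E^*(x)-2\gamma_1),\,U(E^*(x)+2\gamma_1)]$. The lower end of $J$ is everywhere at most that of $I_{\gamma_1}$. At good points, the upper end of $J$ is at least that of $I_{\gamma_1}$. At bad points, $\widehat f$ exceeds the upper end of $J$ by at most $1-f$. Hence

$$\mathbb E_D\,\mathrm{dist}(\widehat f,J)\le\varepsilon_2+\zeta/2\le2\varepsilon_2. \tag{7}$$

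**Step 2: the true head is feasible.** Call $x$ *accurate* if $\mathrm{dist}(\widehat f(x),J(x))<\varepsilon_1$. The third event is that every $x_i$ is good and accurate, and every $x_i'$ is accurate. By (7), Markov's inequality and $P_{\rm in}\le2D$, it fails with probability at most $N(\zeta+6\varepsilon_2/\varepsilon_1)\le\delta/5$.

For a marked pair of accurate points,
$$U(E^*(x')+2\gamma_1)>\widehat f(x')-\varepsilon_1\ge\widehat f(x)+\varepsilon_1>U(E^*(x)-2\gamma_1).$$
Thus $E^*(x')-E^*(x)>-4\gamma_1$. For good $x$ and any $x'$, (2) and (3) give

$$G_{W^*}(x,x')\ge E^*(x')-E^*(x)-\gamma_1. \tag{8}$$

Together these show that $W^*\in\mathcal F$.

**Step 3: the averaged head is correct on the sample.** For every $W$, (2) and (3) give

$$G_W(x,x')\le E_W(x')-E_W(x)+\gamma_1-\mathrm{KL}(q(x)\|p_W(x)). \tag{9}$$

Call a pair *far* if $E^*(x')-E^*(x)\ge\gamma$. If pair $i$ is marked and far, then (8) gives $G_{W_i}(x_i,x_i')\ge\gamma-\gamma_1$. Every other $W_j$ lies in $\mathcal F$, so concavity yields
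$$G_{\widehat W}(x_i,x_i')\ge\frac{\gamma-\gamma_1}{N}-5\gamma_1\ge2\gamma_1.$$
By (9), $E_{\widehat W}(x_i')-E_{\widehat W}(x_i)\ge\gamma_1$.

Since $\mathcal F$ is convex, $\widehat W\in\mathcal F$. Applying (9) to $(x_i,x_i)$ gives $\mathrm{KL}(q(x_i)\|p_{\widehat W}(x_i))\le6\gamma_1$. Pinsker's inequality and $\gamma_1\le\varepsilon^2/512$ then give, for every $i$,
$$\|p_{\widehat W}(x_i)-p^*(x_i)\|_1\le\sqrt{12\gamma_1}+\sqrt{2\zeta}\le\varepsilon/2.$$

**Step 4: generalization.** Consider the two families, indexed by $W$,

$$\{(x,x')\text{ marked and far}:E_W(x')-E_W(x)<\gamma_1\},\qquad\{x:\|p_W(x)-p^*(x)\|_1>\varepsilon/2\}.$$

The set of marked and far pairs is fixed before the $N$ pairs are drawn, and intersecting with a fixed set does not increase VC dimension. By (F2), both families have VC dimension $\mathrm{poly}(d,K)$, with a bound independent of $\gamma_1$ and $\widehat f$.

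Choose $N$ from (F2), with accuracy $\varepsilon_1$ and total failure probability $\delta/5$. This gives the fourth event. By Step 3, the two sets indexed by $\widehat W$ contain no sample point, so each has probability at most $\varepsilon_1$.

In particular, $\mathbb E_{P_{\rm in}}\|p_{\widehat W}-p^*\|_1\le\varepsilon/2+2\varepsilon_1\le\varepsilon$. The excess error of the argmax classifier is at most this $\ell_1$ error, which proves claim 3.

**Step 5: detection.** By (5),
$$\tfrac\pi4R_\gamma(S)=\mathbb E_{D\times D}\big[(f(x')-f(x))\,\mathbf 1\{\text{far},\ S(x')\le S(x)\}\big].$$
We divide the pairs into three groups.

- Pairs with $x$ bad contribute at most $\zeta/2$, by (6).
- Unmarked far pairs with $x$ good satisfy $z(x')-z(x)\ge\gamma-2\zeta\ge\gamma_1$. They contribute at most $2\varepsilon_1+\varepsilon_2$, by Proposition 3.2(ii).
- Marked far pairs with $S(x')\le S(x)$ lie in the first set of Step 4. Since $(f(x')-f(x))D(x)\le P_{\rm in}(x)/2$, they contribute at most $\varepsilon_1/2$.

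The total is at most $4\varepsilon_1$, so $R_\gamma(S)\le\varepsilon^2/4$.

The fifth event is that $P_{\rm in}(\widehat g)\in[\alpha+\varepsilon/2,\alpha+\varepsilon]$. The Dvoretzky–Kiefer–Wolfowitz inequality ensures this with $O(\varepsilon^{-2}\log(10/\delta))$ ID samples. This gives claim 2, and Lemma A.2 with $s=\varepsilon/2$ gives claim 1.

If $u$ is $L$-Lipschitz and $\gamma\le\varepsilon^2/(16L)$, then (5) gives $R_0(S)\le R_\gamma(S)+4L\gamma\le\varepsilon^2/2$. Lemma A.2 at margin $0$ proves the last statement.

All precisions are inverse polynomial. The sample and time bounds follow from Lemma A.1, Proposition 3.2 and (F1). ∎

## B Proof of Proposition 3.2

For a positive definite $\Sigma$, write $\|v\|^2=v^\top\Sigma^{-1}v$ and $\omega(v)=\sqrt{1+\|v\|^2}$. The Euclidean norm is $\|\cdot\|_2$.

**Lemma B.1.** *Let $\Delta$ be uniform on a given finite multiset in $\mathbb Q^n$, and let $\lambda,\rho>0$ be rational. One can compute in polynomial time a rational $\Sigma\succ0$ with*
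$$\tfrac\lambda2\Sigma-\rho I\ \preceq\ \mathbb E\big[\Delta\Delta^\top/\omega(\Delta)^2\big]\ \preceq\ \lambda\Sigma.$$

*Proof.* Let $T(\Sigma)=\lambda^{-1}\mathbb E[\Delta\Delta^\top/(1+\Delta^\top\Sigma^{-1}\Delta)]$. This map preserves the order $\preceq$. It is bounded by $(R/\lambda)I$, where $R=\max\|\Delta\|_2^2$.

Choose a polynomially large integer $J$ with $2^J>((R+\rho)(3J+1)/\rho)^n$, and put $s=\rho/(\lambda(3J+1))$. Start from $\Sigma_0=\lambda^{-1}(R+\rho)I$. For $j<J$, obtain $\Sigma_{j+1}$ by rounding the entries of $T(\Sigma_j)+3(J-j)sI$ symmetrically to multiples of $s/n$. The rounding error has operator norm at most $s$, so

$$T(\Sigma_j)+sI\preceq\Sigma_{j+1}\preceq T(\Sigma_j)+(\rho/\lambda)I. \tag{10}$$

In particular, $\Sigma_1\preceq\Sigma_0$. The added multiple of $I$ falls by $3s$ at each step, which exceeds two rounding errors. Monotonicity of $T$ and induction therefore give $\Sigma_{j+1}\preceq\Sigma_j$.

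Whenever $\Sigma_{j+1}\not\succeq\Sigma_j/2$, the determinant at least halves. Since $\Sigma_J\succeq sI$, the choice of $J$ forces $\Sigma_{j+1}\succeq\Sigma_j/2$ for some $j<J$. Return that $\Sigma_j$. Both inequalities follow from (10). ∎

A *cut* is a function on $\mathbb Q^n$ of the form
$$v\mapsto\mathbf 1\big\{\ell(v)|\ell(v)|>\tau\,Q(v)\big\},$$
with $\ell$ affine, $Q$ quadratic and all coefficients rational. It is determined by three polynomial inequalities of degree at most two. By Sauer's lemma, cuts have at most $(m+1)^{3(n+1)^2}$ restrictions to $m$ points.

**Lemma B.2.** *Let $\theta\in(0,1)$ be rational, and put $\kappa=\theta^3/(2^{20}n^3)$. From $\phi_1,\dots,\phi_m\in\mathbb Q^n$ one can compute in polynomial time a list of cuts with the following property.*

*Let $f_i\in[0,1]$ and $z_i=w\cdot\phi_i$. Call an ordered pair $(i,j)$ **separated** if $f_i-f_j\ge\theta$ and $z_i-z_j\ge\frac12$. Suppose that:*

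- *(a) $f_i>f_j$ implies $z_i-z_j\ge-2\kappa$.*
- *(b) At least a $\theta$ fraction of the $m^2$ ordered pairs are separated.*

*Then some cut in the list has covariance with $f$ of absolute value at least $4\kappa$, under the uniform law on indices.*

*Proof.* Consider the inequalities in (a), together with $z_i-z_j\ge\frac12$ for the separated pairs. They form a feasible rational system in $w$. By (F1), we may replace $w$ by a solution with $\|w\|_2\le B$, where $B$ has polynomial bit length and is computable from the $\phi_i$ and $\theta$ alone. Conditions (a) and (b) are preserved.

Let $i,j$ be independent and uniform, and let $\Delta=\phi_i-\phi_j$. Apply Lemma B.1 with
$$\lambda=\frac{\theta}{32n^2},\qquad\rho=\frac{\lambda}{64B^2}.$$
Put $\sigma=\sqrt{w^\top\Sigma w}$, so that $|w\cdot v|\le\sigma\|v\|$ for all $v$.

**The index is spread out.** Multiplying the upper bound of Lemma B.1 by $\Sigma^{-1}$ and taking traces gives $\mathbb E[\|\Delta\|^2/\omega(\Delta)^2]\le\lambda n$. Hence $\Pr[\|\Delta\|>1]\le2\lambda n$. So there is an index $o$ for which $C=\{i:\|\phi_i-\phi_o\|\le1\}$ has complement of mass at most $2\lambda n\le\theta/16$.

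By (b), some separated pair lies in $C\times C$. For that pair, $\frac12\le2\sigma$, so $\sigma\ge\frac14$. Consequently $\rho\|w\|_2^2\le\lambda\sigma^2/4$, and the lower bound of Lemma B.1 gives
$$\mathbb E\frac{|w\cdot\Delta|}{\omega(\Delta)}\ge\frac1\sigma\,\mathbb E\frac{(w\cdot\Delta)^2}{\omega(\Delta)^2}\ge\frac{\lambda\sigma}4.$$
Pairs with both indices outside $C$ contribute at most $(2\lambda n)^2\sigma\le\lambda\sigma/8$ to the left side. By symmetry, pairs with $j\in C$ contribute at least $\lambda\sigma/16$.

Put $\omega_i=\omega(\phi_i-\phi_o)$. The function $\omega$ is $1$-Lipschitz and at least $1$. For $j\in C$ we therefore have $\omega_i/2\le\omega(\Delta)\le2\omega_i$ and $\omega_j\le2$. Using $|z_i-z_j|\le|z_i-t|+|z_j-t|$, we obtain

$$\mathbb E\frac{|z_i-t|}{\omega_i}\ge\frac{\lambda\sigma}{64}\qquad\text{for every }t\in\mathbb R. \tag{11}$$

**Spread gives correlation.** Let $f^+$ be the largest number with $\Pr[f_i\ge f^+]\ge\theta/2$. Let $f^-$ be the smallest number with $\Pr[f_i\le f^-]\ge\theta/2$. By (b), some separated pair has $f_i\le f^+$ and $f_j\ge f^-$, so $f^+-f^-\ge\theta$.

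The sets $C^+=C\cap\{f\ge f^+\}$ and $C^-=C\cap\{f\le f^-\}$ each have mass at least $\theta/4$. Put $c=(f^++f^-)/2$ and $t=\max\{z_j:f_j<c\}$. By (a), $f_i\ge c$ implies $z_i\ge t-2\kappa$. Also by (a),
$$\Gamma_{ij}=\frac{(f_i-f_j)(z_i-z_j)+4\kappa|f_i-f_j|}{\omega(\Delta)}\ge0\qquad\text{for all }i,j.$$

Suppose that either $f_i\ge c$ and $j\in C^-$, or $f_i<c$ and $j\in C^+$. In both cases,
$$\Gamma_{ij}\ge\frac\theta2\cdot\frac{|z_i-t|}{2\omega_i}.$$
With (11), this gives $\mathbb E\Gamma\ge\theta^2\lambda\sigma/1024=32n\kappa\sigma$. Since $\sigma\ge\frac14$,

$$\mathbb E\Big[(f_i-f_j)\frac{w\cdot\Delta}{\omega(\Delta)}\Big]\ge32n\kappa\sigma-4\kappa\ge16n\kappa\sigma. \tag{12}$$

**The list.** Use Gram–Schmidt to compute a rational basis $v_1,\dots,v_n$ with $v_k^\top\Sigma v_l=0$ for $k\ne l$. Let $\bar v_k=v_k/\sqrt{v_k^\top\Sigma v_k}$ and $\chi_k(v)=\bar v_k\cdot v/\omega(v)$. Each $\chi_k$ is odd and takes values in $(-1,1)$.

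The coordinates of $w$ in the basis $(\bar v_k)$ have absolute value at most $\sigma$. By (12), some $k$ has $|\mathbb E[(f_i-f_j)\chi_k(\Delta)]|\ge16\kappa$. By oddness, this expectation equals $2\,\mathbb E_j\,\mathrm{Cov}_i(f_i,\chi_k(\phi_i-\phi_j))$. So some $j$ gives a covariance of absolute value at least $8\kappa$.

Since $\chi=-1+\int_{-1}^1\mathbf 1\{\chi>\tau\}\,d\tau$, some superlevel set of $\chi_k(\cdot-\phi_j)$ has covariance of absolute value at least $4\kappa$. The function $\chi_k$ has the same superlevel sets as the rational-valued function $(v_k\cdot v)|v_k\cdot v|/\omega(v)^2$. It suffices to list the corresponding cuts for all $k$, all $j$ and all thresholds attained on the sample. There are at most $nm^2$ of them. ∎

*Proof of Proposition 3.2.* Rescale $w$ and the argument of $U$ so that $\gamma=2$. Put
$$\theta=(\varepsilon/9)^2,\qquad\kappa=\frac{\theta^3}{2^{20}n^3},\qquad M=\Big\lceil\frac1{\theta\kappa}\Big\rceil.$$
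Then $\beta=\theta\kappa/4$. Let $f^\circ(x)$ be the point of $I_{2\beta}(x)$ nearest to $f(x)$. We have $\mathbb E|f-f^\circ|\le\beta$, and monotonicity of $U$ gives

$$f^\circ(x)>f^\circ(x')\ \Longrightarrow\ z(x)-z(x')>-4\beta\ge-2\kappa. \tag{13}$$

**The algorithm.** Draw $m$ samples, and write $\widehat{\mathbb E}$ for the empirical mean. Maintain a predictor with values in $\{0,1/M,\dots,1\}$, initially $0$. Its nonempty level sets on the sample are called *cells*, and cell $c$ has empirical mass $\mu_c$.

In each round, apply Lemma B.2 to every cell. From its list, choose the cut $t_c$ that maximizes $|\mathrm{Cov}_c(b,t_c)|$, the covariance within the cell. Let $A=\sum_c\mu_c|\mathrm{Cov}_c(b,t_c)|$.

- If $A>2\theta\kappa$, split each level set by its cut. Give each part its empirical mean of $b$, rounded to the grid. Parts with equal values merge.
- Otherwise, give each level set its rounded empirical mean of $b$, and return the result as $\widehat f$.

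Sets containing no sample point receive the value $0$.

A splitting round lowers the total within-cell variance of $b$ by at least $4\sum_c\mu_c\mathrm{Cov}_c(b,t_c)^2\ge4A^2>16\theta^2\kappa^2$. Rounding and merging raise it by at most $1/M^2\le\theta^2\kappa^2$. There are therefore at most $M^2$ rounds.

**Uniform convergence.** Every predictor the algorithm can produce is specified by $\mathrm{poly}(M)$ cuts and grid values. The logarithm of the number of their restrictions to $m$ points is thus $\mathrm{poly}(n,1/\varepsilon)\log m$. By (F3), for $m=\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ the following hold with probability $1-\delta$:

- **(U1)** $|\widehat{\mathbb E}[(b-f)\mathbf 1_V]|\le\beta/(M+1)$ whenever $V$ is a level set of such a predictor, or the intersection of one with a cut.
- **(U2)** $\widehat{\mathbb E}|f-f^\circ|\le2\beta$.
- **(U3)** For all such predictors and all $a$, the left sides of (i) and (ii) are within $\theta$ of their empirical versions. Only grid values of $a$ matter here.

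**Most final cells are resolved.** Consider the cells of the last round, and define separated pairs using $f^\circ$ and $z$. Call a cell *resolved* if fewer than a $\theta$ fraction of its ordered pairs are separated.

By (U1) and (U2), for any choice of one cut $t_c'$ per cell,
$$\sum_c\mu_c|\mathrm{Cov}_c(b-f^\circ,t_c')|\le4\beta=\theta\kappa.$$
By (13) and Lemma B.2, each unresolved cell has a listed cut with $|\mathrm{Cov}_c(f^\circ,t_c')|\ge4\kappa$. Since $A\le2\theta\kappa$, the unresolved cells have total mass at most $\theta$.

Let $\bar f_c$ be the mean of $f^\circ$ on $c$. Again by (U1) and (U2),

$$\sum_c\mu_c|\widehat f(c)-\bar f_c|\le1/M+3\beta\le\theta. \tag{14}$$

**Proof of (i).** Let $i,j$ lie in one cell $c$. If $(j,i)$ is not separated, then $f^\circ_j<f^\circ_i+\theta$ or $z_j<z_i+\frac12$. In either case, $f_j^\circ\le U(z_i+2)+\theta$. Likewise, if $(i,j)$ is not separated, then $f_j^\circ\ge U(z_i-2)-\theta$.

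Averaging over $j$ and then over $i$ shows that $\mathrm{dist}(\bar f_c,I_2)$ has mean at most $3\theta$ on a resolved cell. Accounting for the unresolved cells, (14) and (U3) gives $\mathbb E\,\mathrm{dist}(\widehat f,I_2)\le6\theta\le\varepsilon$.

**Proof of (ii).** Let $c,c'$ be resolved cells, possibly equal. Call $(i,i')\in c\times c'$ *forward* if $z_{i'}-z_i\ge2$ and $f^\circ_{i'}-f^\circ_i\ge\theta$. Call $(j,j')\in c\times c'$ *backward* if $f^\circ_j-f^\circ_{j'}\ge\theta$. By (13), a backward pair has $z_j\ge z_{j'}-2\kappa$.

We claim that, given one pair of each kind, $(j,i)$ or $(i',j')$ is separated. Let $s=(z_i+z_{i'})/2$.

- If $z_{j'}\ge s$, then $f^\circ_{j'}\ge f^\circ_i$ by (13). So $f^\circ_j-f^\circ_i\ge\theta$ and $z_j-z_i\ge1-2\kappa$, and $(j,i)$ is separated.
- If $z_j\le s$, the symmetric argument shows that $(i',j')$ is separated.
- Otherwise, $z_j-z_i>1$ and $z_{i'}-z_{j'}>1$. The differences $f^\circ_j-f^\circ_i$ and $f^\circ_{i'}-f^\circ_{j'}$ sum to at least $2\theta$, so one of them is at least $\theta$.

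This proves the claim. The fractions $F$ and $B$ of forward and backward pairs therefore satisfy $FB\le2\theta$.

Now consider the mean over $c\times c'$ of $(f^\circ_{i'}-f^\circ_i)_+\mathbf 1\{z_{i'}-z_i\ge2\}$. It is at most $\theta+F$. By the identity $v_+=v+(-v)_+$, it is also at most $\bar f_{c'}-\bar f_c+\theta+B$. Hence it is at most
$$(\bar f_{c'}-\bar f_c)_++\theta+\sqrt{2\theta}.$$

Sum this bound, with weights $\mu_c\mu_{c'}$, over the pairs of resolved cells with $\widehat f(c')-\widehat f(c)\le a$. By (14), the sum is at most $a+3\theta+\sqrt{2\theta}$. Unresolved cells add at most $2\theta$. Replacing $f^\circ$ by $f$ adds at most $4\beta\le\theta$, and (U3) adds $\theta$. The total is at most
$$a+7\theta+\sqrt{2\theta}\le a+9\sqrt\theta=a+\varepsilon.\qquad∎$$

## C Proof of Theorem 4.1

Daniely and Vardi (2021, Theorem 3.1) prove the following under their assumption. For every number of terms $r\to\infty$, no polynomial-time algorithm PAC learns $r$-term DNF formulas over all distributions, even improperly. We take $r\le d$ and formulas on $d-1$ variables, and append a constant coordinate.

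**A common reduction.** Fix a formula and an input distribution. Let $P_+$ and $P_-$ be the conditional laws of the satisfying and falsifying inputs. It suffices to compute, from samples of these two laws, a detector $g$ with
$$|P_+(g)-P_-(g)|\ge a$$
for some inverse polynomial $a$.

Indeed, if the probability of a satisfying input differs from $\frac12$ by more than $a/4$, a constant hypothesis has advantage $a/4$. Otherwise both laws can be sampled efficiently, and $g$ or $1-g$ has error at most $(\frac12+\frac a4)(1-a)\le\frac12-\frac a4$. Thresholding $g$ at polynomially many uniformly random levels, and validating all candidates, gives a deterministic hypothesis with advantage $\Omega(a)$. Boosting (Schapire, 1990) then learns the formula, which is a contradiction.

For term $k$, let $\ell_k(x)$ be $\frac12$ minus the number of its violated literals. This is a linear function. It equals $\frac12$ if the term holds and is at most $-\frac12$ otherwise. Unless stated otherwise, take $\pi=1$, $\alpha=\varepsilon=0.1$, $\gamma=\frac12$, $P_{\rm in}=P_+$ and $P_{\rm out}=P_-$. If $\mathrm{opt}_\gamma(\alpha)=0$, claims 1 and 2 give $a=0.7$.

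**(a)** Take $K=r$ and logits $\Lambda\ell_k$, where $\Lambda=2+2\ln r$. Define the hidden labels by (A1). Then $E^*\le-1$ on satisfying inputs and $E^*\ge1$ on falsifying inputs.

Condition (A2) holds with the $\frac12$-Lipschitz link $u(s)=\min\{1,(s+1)_+/2\}$, and $\mathrm{opt}_\gamma(\alpha)=0$. A label-free algorithm needs only samples of $P_\pm$. A guarantee $P_{\rm in}(g)+\mathrm{FPR}(g)\le1-d^{-c}$ would give $a=d^{-c}$.

**(b)** Add to the instance in (a) a class $r+1$ with constant logit $\Lambda'=d+\Lambda/2+\ln r$. The new energy is $-\ln(e^{\Lambda'}+e^{-E^*})$, an increasing function of the old one, so (A2) still holds. The ID and OOD energies differ by at least
$$\ln\frac{e^{\Lambda'}+e}{e^{\Lambda'}+e^{-1}}\ge e^{-\Lambda'}.$$
Hence $\mathrm{opt}_\gamma(\alpha)=0$ for some $\gamma$ with $\log(1/\gamma)=O(d)$.

Under (A1), each label equals $r+1$ with probability at least $1-e^{-d}$. Assigning this label to every ID example therefore simulates any polynomial-size sample to within total variation distance $o(1)$.

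**(c)** Take $K=1$, so that labels are constant. Let $P_{\rm out}=P_+$ and $P_{\rm in}=(P_++P_-)/2$. Some term $k$ has $P_+$-probability at least $1/r$. Let $\alpha_0\ge1/(2r)$ be its $P_{\rm in}$-probability, and take $E^*=2\ell_k$.

The likelihood ratio $P_{\rm out}/P_{\rm in}$ equals $2$ on the term and is at most $2$ everywhere. So $\mathbf 1\{E^*>0\}$ is Bayes optimal at level $\alpha_0$, and $\mathrm{opt}_\gamma(\alpha)\le1-2\alpha_0$ for $\alpha\ge\alpha_0$.

Run the algorithm with $\varepsilon=1/(12r)$ for every $\alpha$ on a grid of spacing $\varepsilon$. For a grid point in $[\alpha_0,\alpha_0+\varepsilon]$, its output satisfies
$$P_+(g)-P_-(g)=2\big(P_{\rm out}(g)-P_{\rm in}(g)\big)\ge2\alpha_0-6\varepsilon\ge\frac1{2r}.$$
Validation selects a suitable output.

**(d)** Take $K=1$ and the logit $-1+4\sum_k(\ell_k)_+$. Then $E^*\le-1$ on satisfying inputs and $E^*=1$ on falsifying inputs. Conditions (A1) and (A2) hold, the labels are constant, and $\mathrm{opt}_\gamma(\alpha)=0$. ∎
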